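# The price of an unknown selection probability in model averaging with responses missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model averaging for linear models with responses missing at random is considered when the selection probability function is only known to lie in a class $\Pi$ of functions bounded away from zero. We ask by what factor an estimator must exceed, in the worst case, the squared error of the best average of inverse probability weighted fits based on the true probabilities. The setting is a fixed design with leverages $o(\log^{-2}n)$, bounded means and homoscedastic errors with bounded fourth moments. If the number of regressors is negligible relative to the oracle risk, the factor is exactly $\cosh^2\gamma^*$, where $\gamma^*$ is the critical shattering margin of $\log\Pi$. If instead the oracle risk is only required to dominate $\sqrt n$ times a power of the number of models, and the probabilities are also bounded away from one, the factor is $1+2\gamma^*/(3\sqrt3)+O(\gamma^{*2})$. One Mallows-type procedure attains both values.

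**Keywords** Missing at random · Model averaging · Asymptotic optimality · Calibration · Fat-shattering dimension

## 1 Introduction

A model averaging method is usually judged against the best weights that could have been chosen with knowledge of the regression function. It is called asymptotically optimal if its squared error matches that of this oracle. See Hansen (2007), Wan et al. (2010) and Liu and Okui (2013) for complete data. When responses are missing at random (MAR), the natural oracle also knows the selection probability function, and it is no longer clear that it can be matched.

Wei et al. (2021) showed that it can be matched under a correct parametric model for that function. They reported that their method tolerates slight misspecification in simulations but not severe misspecification, and left the theory open. Cross-validation methods for missing responses were given by Wei and Wang (2021) and Xie et al. (2021). Liang and Wang (2023) obtained optimality when the true selection probability is an unknown function of the working one. Under covariate shift, Zhang et al. (2026) proved optimality given uniformly consistent importance weights. These works give sufficient conditions for the loss ratio to tend to one. In the other direction, Robins and Ritov (1997) showed that a completely unknown selection probability can prevent uniformly consistent estimation of a mean.

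In this article we ask for the value of the ratio. Given an arbitrary class $\Pi$ known to contain the selection probability function, what is the smallest multiple of the oracle's loss that can be guaranteed? We call this number the *price* of $\Pi$. We work with fixed designs of small leverage, bounded means and probabilities bounded away from zero. The answer is governed by one number $\gamma^*$, the supremum of the margins at which $\log\Pi$ shatters arbitrarily large sets.

When the number of regressors is negligible relative to the oracle risk, as the conditions of Wei et al. (2021) imply, the price is exactly $\cosh^2\gamma^*$. A small error in the selection model then costs only second order. This is no longer so when the variance of the fits matters. Under a root-$n$ condition on the oracle risk, and for probabilities also bounded away from one, the cost is of first order, with the sharp constant $2/(3\sqrt3)$. In both regimes the price is one if and only if $\gamma^*=0$. We know of no earlier determination of the price for a general class.

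The method rests on several known ideas. The number $\cosh^2\gamma$ is the Kantorovich ratio, familiar from least squares with wrong weights (Bloomfield and Watson 1975). Calibration against several selection models goes back to multiply robust estimation (Han and Wang 2013), and against large classes to Kim et al. (2022). We compute calibrated probabilities by defensive forecasting (Vovk et al. 2005), with the matrix exponential potential of Ahlswede and Winter (2002). The passage from a class to a finite list uses a covering theorem of Aiyer et al. (2026). The new point is that matrix calibration attains the Kantorovich ratio of the best member of the list, without identifying that member and even if every member is wrong. The lower bounds hide a confounder in a shattered set, in the spirit of Robins and Ritov (1997).

Section 2 gives the framework and the procedure, and Sect. 3 states the results. Examples are given in Sect. 4 and a discussion in Sect. 5. The proofs are in the Appendix.

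## 2 Model framework and estimation procedure

### 2.1 Model framework

Let $x_1,\dots,x_n$ be fixed points of an infinite set $\mathcal X$, and let

$$Y_i=\mu_i+e_i,\qquad \mu_i=\mu(x_i),\qquad P(\delta_i=1)=\pi_i=\pi(x_i)\in[a,1],$$

where $a\in(0,1)$ is known. The response $Y_i$ is observed if $\delta_i=1$ and missing if $\delta_i=0$. The variables $e_1,\dots,e_n,\delta_1,\dots,\delta_n$ are independent, with $Ee_i=0$ and $Ee_i^2=\sigma^2>0$. This is the MAR model conditional on the covariates. The target is $\mu=(\mu_1,\dots,\mu_n)^\top$.

There are $M$ candidate linear models, whose regressors are known functions of $x_i$. Let $P_m$ be the projection matrix of the $m$th model, and put $P(\omega)=\sum_m\omega_mP_m$ for $\omega$ in the unit simplex $\mathscr H_n$. Let $P_u$ be the projection on the span of all the regressors. Denote its rank by $k\ge1$ and its largest diagonal element by $h$, so that $k\le nh$. Write $P_u=UU^\top$, where $U$ is $n\times k$ with rows $u_i^\top$. Then

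$$\sum_iu_iu_i^\top=I,\qquad \|u_i\|^2\le h.$$

Following Wei et al. (2021), put $Z_i=\delta_iY_i/\pi_i$ and

$$L_\pi(\omega)=\|\mu-P(\omega)Z\|^2,\quad R_\pi(\omega)=EL_\pi(\omega),\quad L^*=\inf_{\mathscr H_n}L_\pi(\omega),\quad \xi=\inf_{\mathscr H_n}R_\pi(\omega).$$

The oracle loss $L^*$ is the benchmark throughout.

Let $\Pi$ be a nonempty class of functions from $\mathcal X$ to $[a,1]$. Points $x_1,\dots,x_d$ are *shattered with margin* $\gamma>0$ if there are thresholds $s_1,\dots,s_d$ such that, for every $\nu\in\{\pm1\}^d$, some $\pi\in\Pi$ satisfies

$$\nu_i\{\log\pi(x_i)-s_i\}\ge\gamma,\qquad i=1,\dots,d.$$

The *critical margin* $\gamma^*=\gamma^*(\Pi)$ is the supremum of the margins with which arbitrarily large sets are shattered. It is zero if there is no such margin.

### 2.2 Estimation procedure

The procedure takes as input working probability vectors $p^{(1)},\dots,p^{(N)}\in[a,1]^n$, with $p^{(1)}=(1,\dots,1)^\top$. They may depend on the design, but not on the $\delta_i$ or $Y_i$.

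*Step 1: calibration.* Let $\mathcal T$ be the list of the $J=2N+2$ functions

$$\phi(i,q)=\pm\frac aq,\qquad \phi(i,q)=\pm\frac{a^2p^{(j)}_i}{q^2}\quad(j=1,\dots,N),$$

defined for $q\in[a,1]$ and bounded by one. Put $\eta=\{\log(Jk)/h\}^{1/2}$, and start from the $k\times k$ matrices $H_{\phi,0}=0$. For $i=1,\dots,n$, let

$$F_i(q)=\sum_{\phi\in\mathcal T}\phi(i,q)\,u_i^\top\exp(H_{\phi,i-1})u_i .$$

Take $q_i=a$ if $F_i(a)\le0$. Otherwise take $q_i=1$ if $F_i(1)\ge0$. In the remaining case let $q_i$ be the root of $F_i$ in $(a,1)$, which is explicit because $q^2F_i(q)$ is affine. Then set

$$H_{\phi,i}=H_{\phi,i-1}+\{\eta\,\phi(i,q_i)(\delta_i-q_i)-\eta^2h\}u_iu_i^\top .$$

Thus $q_i$ depends only on $\delta_1,\dots,\delta_{i-1}$, and

$$(\pi_i-q_i)F_i(q_i)\le0\quad\text{whatever the value of }\pi_i\in[a,1].\tag{1}$$

*Step 2: a weighted fit.* Put

$$D=\operatorname{diag}(\delta_i/q_i),\quad Q=U^\top DU,\quad K=UQ^{-1}U^\top D,\quad \tilde\mu=KY,\quad \Sigma=KK^\top .$$

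Only observed responses enter $\tilde\mu$. Let $\hat\sigma^2$ be the residual mean square of the ordinary regression of $Y_i$ on $u_i$ among the complete cases.

*Step 3: averaging.* Let $\mathcal B$ be the convex hull of $P_u$ and the $M^3$ matrices

$$P_lP_m(4I-3P_s),\qquad 1\le l,m,s\le M.$$

Taking $l=m=s$ shows that $\mathcal B$ contains every $P(\omega)$. Let $\hat B$ minimize

$$C(B)=\|\tilde\mu-B\tilde\mu\|^2+2\hat\sigma^2\operatorname{tr}(B\Sigma)$$

over $\mathcal B$. The proposed estimator is $\hat\mu=\hat B\tilde\mu$. We set $\hat\mu=0$ if $Q$ is singular or $\hat\sigma^2$ is undefined.

## 3 Theoretical properties

The design, the candidate models, $\mu$ and $\pi$ may all change with $n$, while $a$, $\sigma^2$ and $\Pi$ are fixed. Limits are taken as $n\to\infty$ through any infinite set of sample sizes. We use the following conditions.

(A1) $\max_i|\mu_i|=O(1)$, and $\max_iEe_i^{4G}=O(1)$ for some integer $G\ge1$.

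(A2) $h\log^2n\to0$.

(A3) $k/\xi\to0$.

(A4) $M^3n^G\xi^{-2G}\to0$, for the integer $G$ in (A1).

Conditions (A3) and (A4) are alternatives. The first result concerns an arbitrary list, whose distance from the truth is measured by

$$\gamma_n=\min_{j\le N}\frac12\Big\{\max_i\log\frac{\pi_i}{p_i^{(j)}}-\min_i\log\frac{\pi_i}{p_i^{(j)}}\Big\}.$$

**Theorem 1** *Suppose that (A1) and (A2) hold and that $h\log N\to0$.*

*(i) Under (A3),*

$$\frac{\|\hat\mu-\mu\|^2}{L^*}\le\cosh^2\gamma_n+o_p(1).$$

*(ii) Under (A4),*

$$\frac{\|\hat\mu-\mu\|^2}{L^*}\le1+\frac{2}{3\sqrt3}\sinh\gamma_n+5\sinh^2\gamma_n+o_p(1).$$

We now define the price. An *estimator* is any sequence of measurable functions of the observed data. It may depend on $\Pi$, the design and the candidate models, but not on $\mu$ or $\pi$, and it need not be a model average. Let $\mathsf C_0(\Pi)$ be the infimum of the numbers $C$ for which some estimator $\check\mu$ satisfies

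$$P\{\|\check\mu-\mu\|^2\le CL^*\}\to1$$

along every sequence with $\pi\in\Pi$ that obeys (A1), (A2) and (A3). Define $\mathsf C_1(\Pi)$ in the same way, with (A4) in place of (A3).

**Theorem 2** *For every class $\Pi$,*

$$\mathsf C_0(\Pi)=\cosh^2\gamma^*(\Pi).$$

**Theorem 3** *For every class $\Pi$,*

$$\cosh^2\gamma^*\le\mathsf C_1(\Pi)\le1+\frac2{3\sqrt3}\sinh\gamma^*+5\sinh^2\gamma^* .$$

*If the functions in $\Pi$ take values in $[a,1-a]$, then also*

$$\mathsf C_1(\Pi)\ge1+\frac2{3\sqrt3}\tanh\gamma^*-\frac{\tanh^2\gamma^*}{2a}.$$

*For such classes, therefore, $\mathsf C_1(\Pi)=1+2\gamma^*/(3\sqrt3)+O(\gamma^{*2})$, with a constant depending only on $a$.*

Both upper bounds are attained by $\hat\mu$, with one list that depends only on $\Pi$, the design and $h$.

*Remark 1* Conditions (C5) and (C6) of Wei et al. (2021) are $k^2=O(n)$ and $n\xi^{-2}\to0$, and together they imply (A3). Their leverage condition (C4) implies (A2) when the model with all regressors is a candidate. The sequence that gives the lower bound in Theorem 2 satisfies all of their conditions (C2)–(C6). For bounded $M$, (A4) is just (C6). Theorem 3 thus shows that their restrictions on the dimension are what keep the cost of misspecification quadratic.

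*Remark 2* In either regime the price is one if and only if $\gamma^*=0$. This says that $\Pi$ has finite fat-shattering dimension at every scale. Up to measurability, it is the condition for $\Pi$ to be a uniform Glivenko–Cantelli class (Alon et al. 1997). The weights need not be uniformly consistent, and no rate of estimation of $\pi$ is required. When $\gamma^*>0$, no method is asymptotically optimal for all the sequences considered.

*Remark 3* The two orders have a geometric explanation. An error in the weights moves the fit within the span of the regressors. Under (A3) the error of the oracle is essentially orthogonal to that span, so the two errors add in squares. When the oracle shrinks to reduce variance, its shrinkage bias lies within the span, and the two errors can align.

## 4 Examples

*Example 1 (bounds only).* If $\Pi$ consists of all functions with values in $[\pi_-,\pi_+]$, then $e^{2\gamma^*}=\pi_+/\pi_-$ and

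$$\mathsf C_0(\Pi)=\frac{(\pi_-+\pi_+)^2}{4\pi_-\pi_+}.$$

For response probabilities between $0.3$ and $0.9$, the price is $4/3$.

*Example 2 (classes of price one).* A set of $d$ points shattered with margin $\gamma$ yields $2^d$ functions $\log\pi$ that are pairwise $2\gamma$ apart in the supremum norm. Hence $\gamma^*=0$ for every totally bounded class, such as a Hölder ball of any positive exponent on a cube.

The same holds for $\pi(x)=F(\alpha^\top x)$ on $\mathbb R^d$, with $\alpha$ and the monotone function $F:\mathbb R\to[a,1]$ both unknown. Indeed, a large shattered set has a large subset with nearly equal thresholds, and that subset is shattered by half-spaces.

*Example 3 (a misspecified model).* Let $\Pi_0$ have critical margin zero, and let $\Pi$ consist of all functions into $[a,1]$ within a factor $e^{\pm\gamma}$ of a member of $\Pi_0$. A set shattered by $\Pi$ with margin $\gamma'>\gamma$ is shattered by $\Pi_0$ with margin $\gamma'-\gamma$, so $\gamma^*\le\gamma$. Equality holds if some member of $\Pi_0$ has values in $[ae^\gamma,e^{-\gamma}]$. The unavoidable relative excess loss under (A3) is then exactly $\sinh^2\gamma$.

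*Example 4 (logistic models with unboundedly many covariates).* Let $\mathcal X=[-1,1]^{\mathbb N}$ and $\pi(x)=\{1+\exp(-\alpha^\top x)\}^{-1}$, with $\|\alpha\|_1\le\rho$. The largest and smallest possible values have ratio $e^\rho$. Any $d$ points whose coordinates run through all sign patterns are shattered at these two values. Hence $\mathsf C_0(\Pi)=\cosh^2(\rho/2)$, although the model is correctly specified.

## 5 Discussion

The price has been determined exactly under (A3), and to first order under (A4) for probabilities bounded away from zero and one. The exact value of $\mathsf C_1(\Pi)$ for a given $\gamma^*>0$ remains open, and we do not know whether it depends on $\Pi$ only through $\gamma^*$.

The price is a worst-case quantity. The lower bounds use designs and parameters that change with $n$, and do not exclude better behavior at one fixed distribution. The upper bounds apply to random designs, by conditioning, whenever the conditions hold almost surely.

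For a given list, the procedure needs $O(nN)$ matrix exponentials and one quadratic program. For a general class, the list used in Theorems 2 and 3 may be very large, and we make no claim of computational efficiency. Finite sample performance has not been studied here.

## Appendix

Throughout, $c$ is a generic constant, $\|\cdot\|$ is the spectral norm for matrices, and $\preceq$ is the positive semidefinite order. Put $\theta=P_u\mu$ and $r=\mu-\theta$. The covariance matrix of $Z$ is

$$\Omega=\operatorname{diag}\{\sigma^2/\pi_i+(1/\pi_i-1)\mu_i^2\},$$

which is bounded under (A1). We have

$$R_\pi(\omega)=\|r\|^2+\|\{I-P(\omega)\}\theta\|^2+\operatorname{tr}\{P(\omega)^2\Omega\},\tag{2}$$

so that $\|r\|^2\le\xi$.

We use the inequalities of Whittle (1960). If $w$ has independent centered coordinates with bounded $4G$th moments, then for any fixed vector $v$ and matrix $H$,

$$E|v^\top w|^{2G}\le c\|v\|^{2G},\qquad E|w^\top Hw-Ew^\top Hw|^{2G}\le c\|H\|_F^{2G}.\tag{3}$$

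**Lemma 1** *Under (A1) and either (A3) or (A4), $L^*/\xi\to1$ in probability.*

*Proof of Lemma 1* Uniformly in $\omega$, the quantities $L_\pi(\omega)^{1/2}$ and $R_\pi(\omega)^{1/2}$ differ from $\|\mu-P(\omega)\mu\|$ by at most $\|P_u(Z-\mu)\|=O_p(\sqrt k)$ and $O(\sqrt k)$, respectively. This settles the case (A3).

Next, $L_\pi(\omega)-R_\pi(\omega)=\sum_{l,m}\omega_l\omega_mT_{lm}$, where $T_{lm}$ is the centered version of $(\mu-P_lZ)^\top(\mu-P_mZ)$. By (3), $E|T_{lm}|^{2G}\le cn^G$. Hence $\max_{l,m}|T_{lm}|=O_p(M^{1/G}\sqrt n)$, which is $o_p(\xi)$ under (A4). □

**Lemma 2** *If $\varepsilon_n=\{h\log(Jk)\}^{1/2}\to0$, then*

$$\max_{\phi\in\mathcal T}\Big\|\sum_i\phi(i,q_i)\,y_i\,u_iu_i^\top\Big\|=O_p(\varepsilon_n)$$

*for each of the three choices $y_i=\delta_i-q_i$, $y_i=\delta_i-\pi_i$ and $y_i=\pi_i-q_i$.*

*Proof of Lemma 2* We may assume that $\eta h=\varepsilon_n\le1/2$. Let $H$ be symmetric, $|y|\le1$ and $0<\|u\|^2\le h$. Put $\alpha=\eta y-\eta^2h$ and $\beta=\eta y\|u\|^2$. Then $|\beta|\le1/2$ and

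$$\alpha\|u\|^2\le\beta-\beta^2\le\log(1+\beta).$$

The Golden–Thompson inequality $\operatorname{tr}e^{H+H'}\le\operatorname{tr}(e^He^{H'})$ gives

$$\operatorname{tr}e^{H+\alpha uu^\top}\le\operatorname{tr}e^H+\frac{e^{\alpha\|u\|^2}-1}{\|u\|^2}\,u^\top e^Hu\le\operatorname{tr}e^H+\eta y\,u^\top e^Hu.\tag{4}$$

The outer inequality is trivial for $u=0$.

Let $\Phi_i=\sum_\phi\operatorname{tr}\exp(H_{\phi,i})$. By (4) and (1),

$$E(\Phi_i\mid\delta_1,\dots,\delta_{i-1})\le\Phi_{i-1}+\eta(\pi_i-q_i)F_i(q_i)\le\Phi_{i-1}.$$

Therefore $E\Phi_n\le Jk$. Now $H_{\phi,n}=\eta S_\phi-\eta^2hI$, where $S_\phi$ is the sum in the lemma with $y_i=\delta_i-q_i$. By Markov's inequality, for every $s>0$, with probability at least $1-(Jk)^{-s}$,

$$\max_\phi\lambda_{\max}(S_\phi)\le\eta h+(1+s)\eta^{-1}\log(Jk)=(2+s)\varepsilon_n .$$

Since $\mathcal T$ is closed under change of sign, the first case follows.

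For the second case, keep the same $q_i$ and form the analogous potential with $\delta_i-\pi_i$ in place of $\delta_i-q_i$. The linear term in (4) then has conditional mean zero, and the same argument applies. The third case is the difference of the first two. □

Write $\tilde\mu=\theta+b+z$, where $b=Kr$ and $z=Ke$.

**Lemma 3** *Under (A1), (A2) and $h\log N\to0$, the following hold.*

*(a) $\|Q-I\|=o_p(1)$.*

*(b) $\|b\|\le\{\sinh\gamma_n+o_p(1)\}\|r\|$.*

*(c) $\sigma^2\Sigma\preceq\{1+o_p(1)\}P_u\Omega P_u$.*

*(d) $\hat\sigma^2-\sigma^2=O_p(\|r\|^2/n+n^{-1/2})$.*

*Proof of Lemma 3* The conditions imply $\varepsilon_n\to0$. Part (a) follows from Lemma 2, because $Q-I=\sum_iq_i^{-1}(\delta_i-q_i)u_iu_i^\top$.

For (b), put $W=\operatorname{diag}(\pi_i/q_i)$. Since $U^\top r=0$,

$$U^\top Dr=U^\top(W-I)r+\sum_i\frac{\delta_i-\pi_i}{q_i}\,r_iu_i .\tag{5}$$

The last sum is a martingale with second moment at most $a^{-2}h\|r\|^2$.

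Choose $j$ attaining $\gamma_n$, and write $p=p^{(j)}$. Let $c_1$ and $c_2$ be the minimum and maximum of $\pi_i/p_i$, so that $c_2/c_1=e^{2\gamma_n}$ and $c_2\le1/a$. The inequality $(\pi_i-c_1p_i)(\pi_i-c_2p_i)\le0$ gives

$$\Big(\frac{\pi_i}{q_i}-1\Big)^2\le\Big\{\frac{(c_1+c_2)p_i}{q_i}-\frac{c_1c_2p_i^2}{q_i^2}-1\Big\}+\Big\{\frac{(c_1+c_2)p_i}{q_i^2}-\frac2{q_i}\Big\}(\pi_i-q_i).$$

Maximizing over $p_i/q_i$, the first brace is at most

$$\frac{(c_1+c_2)^2}{4c_1c_2}-1=\sinh^2\gamma_n .$$

The second brace is a combination of two members of $\mathcal T$, with bounded coefficients that do not depend on $i$. Multiply by $u_iu_i^\top$, sum over $i$ and apply Lemma 2. This yields

$$\|U^\top(W-I)\|^2=\|U^\top(W-I)^2U\|\le\sinh^2\gamma_n+o_p(1).$$

The choice $j=1$ shows that $\gamma_n\le\frac12\log(1/a)$. Part (b) now follows from (5) and (a).

For (c), the inequality $1/\pi_i\ge2/q_i-\pi_i/q_i^2$ gives

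$$\frac{\delta_i}{q_i^2}\le\frac1{\pi_i}+\frac{(\delta_i-q_i)+(\pi_i-q_i)}{q_i^2}.$$

Put $V=U^\top\operatorname{diag}(1/\pi_i)U$, so that $I\preceq V\preceq a^{-1}I$. Lemma 2, applied to the test function built from $p^{(1)}$, shows that $U^\top D^2U\preceq V+o_p(1)I$. With (a), we obtain $\Sigma\preceq\{1+o_p(1)\}UVU^\top$. Finally, $\sigma^2UVU^\top\preceq P_u\Omega P_u$.

For (d), when $Q$ is invertible we have $\hat\sigma^2=Y^\top\Gamma Y/\operatorname{tr}\Gamma$. Here $\Gamma$ is an orthogonal projection determined by $\delta$, with $\Gamma\theta=0$ and $\operatorname{tr}\Gamma=\sum_i\delta_i-k$. This trace exceeds $an/2$ with probability tending to one. Expand $(r+e)^\top\Gamma(r+e)$, apply (3) conditionally on $\delta$, and use $\|r\|=O(\sqrt n)$. □

*Proof of Theorem 1* We work on the event $\|Q-I\|\le1/2$, which is determined by $\delta$ and has probability tending to one. On it, $\|K\|\le2/a$ and $\operatorname{tr}\Sigma\le ck$. Every $B\in\mathcal B$ satisfies $B=P_uBP_u$ and $\|B\|\le4$. Write $t=\sinh\gamma_n$. By Lemma 1, it suffices to prove the bounds with $\xi$ in place of $L^*$.

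(i) Lemma 3(d) gives $\hat\sigma^2=O_p(1)$. From $C(\hat B)\le C(P_u)$ we then get $\|\hat\mu-\tilde\mu\|^2=O_p(k)$. Also $E(\|z\|^2\mid\delta)\le ck$. Since $b$ is orthogonal to $r$,

$$\|\hat\mu-\mu\|\le(\|r\|^2+\|b\|^2)^{1/2}+O_p(\sqrt k).$$

The claim follows from Lemma 3(b), $\|r\|^2\le\xi$ and (A3).

(ii) Put $L(B)=\|B\tilde\mu-\mu\|^2$ and $\Xi(B)=z^\top B\tilde\mu-\hat\sigma^2\operatorname{tr}(B\Sigma)$. Up to a term free of $B$,

$$C(B)=L(B)-2b^\top B\tilde\mu-2\Xi(B).$$

As usual in aggregation (see Bellec 2018), minimizing the quadratic $C$ over a convex set gives $C(\hat B)+\|(\hat B-B)\tilde\mu\|^2\le C(B)$ for every $B\in\mathcal B$. Using $2b^\top v-\|v\|^2\le\|b\|^2$, we obtain

$$L(\hat B)\le L(B)+\|b\|^2+4\sup_{\mathcal B}|\Xi|.\tag{6}$$

The function $\Xi$ is linear, and

$$\Xi(B)=e^\top K^\top B(\theta+b)+\{e^\top K^\top BKe-\sigma^2\operatorname{tr}(K^\top BK)\}+(\sigma^2-\hat\sigma^2)\operatorname{tr}(B\Sigma).$$

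Given $\delta$, the first two terms have $2G$th moments at most $cn^G$ at each of the $M^3+1$ generators of $\mathcal B$, by (3). By Lemma 3(d) and $k\le nh$, the last term is uniformly $O_p(h\xi+\sqrt n)$. Hence

$$\sup_{\mathcal B}|\Xi|=O_p(M^{3/(2G)}\sqrt n+h\xi)=o_p(\xi).$$

It remains to choose $B$ in (6). Let $\omega^*$ minimize $R_\pi$, and put $A=P(\omega^*)$ and $y=(I-A)\theta$. Then $0\preceq A\preceq I$, and by (2),

$$\xi=\|r\|^2+\|y\|^2+\operatorname{tr}(A^2\Omega).$$

For any nonrandom symmetric $B\in\mathcal B$, (3) and Lemma 3(c) give

$$L(B)\le\|r\|^2+\|(I-B)\theta-Bb\|^2+\{1+o_p(1)\}\operatorname{tr}(B^2\Omega)+O_p(\sqrt n).\tag{7}$$

In the estimates below we use $\|b\|\le t\|r\|$. The $o_p(1)$ in Lemma 3(b) contributes only $o_p(\xi)$.

If $t>1$, take $B=A$. Since $\|y-Ab\|^2\le2\|y\|^2+2t^2\|r\|^2$, (6) and (7) give $L(\hat B)\le\{1+3t^2+o_p(1)\}\xi$, which suffices.

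If $t\le1$, put $\lambda=t/\sqrt3$ and take

$$B=(1-\lambda)A+\lambda(4A^2-3A^3).$$

This matrix belongs to $\mathcal B$, because

$$4A^2-3A^3=\sum_{l,m,s}\omega_l^*\omega_m^*\omega_s^*P_lP_m(4I-3P_s).$$

We have $B=g(A)$, where $g(s)=s+\lambda s(1-s)(3s-1)$. With $\chi(s)=s(3s-1)$, the following hold for $s\in[0,1]$:

$$0\le g(s)\le(1+\lambda/3)s,\qquad 1-g(s)=(1-s)\{1-\lambda\chi(s)\},$$

$$|\chi(s)|\le2,\qquad |\{1-\lambda\chi(s)\}g(s)-s|\le3\lambda .$$

In particular,

$$\operatorname{tr}(B^2\Omega)\le(1+\tfrac23\lambda+t^2/27)\operatorname{tr}(A^2\Omega).$$

Moreover, $(I-B)\theta=y-\lambda\chi(A)y$, so that

$$\begin{aligned}\|(I-B)\theta-Bb\|^2\le{}&\|y\|^2-2\lambda y^\top\chi(A)y+2t\|Ay\|\|r\|\\&+4\lambda^2\|y\|^2+6\lambda t\|y\|\|r\|+(1+\lambda/3)^2t^2\|r\|^2 .\end{aligned}$$

Now $2t\|Ay\|\|r\|\le\frac92\lambda\|Ay\|^2+\frac23\lambda\|r\|^2$, and

$$\tfrac92s^2-2\chi(s)=\tfrac23-\tfrac16(3s-2)^2\le\tfrac23 .$$

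The first line of the bound is therefore at most $\|y\|^2+\frac23\lambda(\|y\|^2+\|r\|^2)$. The second line is at most $4t^2(\|y\|^2+\|r\|^2)$. Adding the term $\|b\|^2\le t^2\|r\|^2$ from (6), we conclude that

$$L(\hat B)\le\{1+\tfrac23\lambda+5t^2+o_p(1)\}\xi .\qquad\square$$

For the lower bounds, the inequalities in the definition of shattering do not suffice, since the exact values of $\pi$ could carry information. The next lemma makes these values nearly constant on each side. Its counting argument is that of Alon et al. (1997).

**Lemma 4** *If $\gamma^*>0$, there are $\pi_\pm\in[a,1]$, with $\pi_+/\pi_-=e^{2\gamma^*}$, that have the following property. For every $n$ and $\beta>0$ there are distinct points $x_1,\dots,x_n$ such that, for each $\nu\in\{\pm1\}^n$, some $\pi^\nu\in\Pi$ satisfies $|\pi^\nu(x_i)-\pi_{\nu_i}|\le\beta$ for all $i$.*

*Proof of Lemma 4* Fix $n$ and $0<\beta<\gamma^*/2$. Take $m$ points shattered with margin $\gamma^*-\beta$, where $m$ is large. Round the $2^m$ witnessing functions $\log\pi$ down to a grid of mesh $\beta$ in $[\log a,0]$, which has $T$ levels, say. Any two of the resulting vectors differ by at least $\Delta=2\gamma^*-3\beta$ in some coordinate.

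A *cube* is a set of coordinates together with, for each of them, two levels at least $\Delta$ apart. A family of vectors *contains* the cube if every choice of one of the two levels in each coordinate is realized by a member. We claim that any subfamily $\mathcal F$ with $|\mathcal F|\ge(3mT^2)^j$ contains at least $2^j$ cubes, counting the empty one.

This is clear for $j=0$. For $j\ge1$, form at least $|\mathcal F|/3$ disjoint pairs of members. At least $|\mathcal F|/(3mT^2)$ of these pairs are separated at the same coordinate $i$ by the same two levels. This gives two subfamilies, each constant at $i$ and each containing at least $2^{j-1}$ cubes, none of which involves $i$. Every such cube is contained in $\mathcal F$. A cube contained in both subfamilies yields a further cube of $\mathcal F$, obtained by adjoining $i$. The claim follows.

For the whole family we may take $j$ of order $m/\log m$. There are at most $(1+mT^2)^{nT^2}$ cubes with at most $nT^2$ coordinates, and this is less than $2^j$ for large $m$. So the family contains a cube with more than $nT^2$ coordinates, and $n$ of these have the same pair of levels. Exponentiating gives the stated approximation for this $n$ and $\beta$, with two values whose ratio is at least $e^\Delta$.

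Now let $n\to\infty$ and $\beta\to0$ along a sequence on which these two values converge. The limits have the required property, and their ratio is at least $e^{2\gamma^*}$. The property implies that arbitrarily large sets are shattered with every margin below $\frac12\log(\pi_+/\pi_-)$, so equality holds. □

**Lemma 5** *Let $\mu$ be random and divided into $k$ blocks $\mu^{(j)}$, with data $\mathcal D=(\mathcal D_1,\dots,\mathcal D_k)$. Suppose that the pairs $(\mu^{(j)},\mathcal D_j)$ are independent and that $E\|\mu^{(j)}\|^4\le c\rho^2$. Put $\bar\mu=E(\mu\mid\mathcal D)$. Then every estimator satisfies*

$$\|\check\mu-\mu\|^2\ge E\|\mu\|^2-E\|\bar\mu\|^2-O_p(\rho\sqrt k).$$

*Proof of Lemma 5* Put $d=\mu-\bar\mu$, and let $v$ be a $\mathcal D$-measurable unit vector parallel to $\check\mu-\bar\mu$. Then

$$\|\check\mu-\mu\|^2\ge\|d\|^2-(v^\top d)^2 .$$

By independence, $\|d\|^2=E\|d\|^2+O_p(\rho\sqrt k)$, and $E\|d\|^2=E\|\mu\|^2-E\|\bar\mu\|^2$. The conditional covariance matrix of $d$ is block diagonal, so

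$$E\{(v^\top d)^2\mid\mathcal D\}\le\max_jE(\|d^{(j)}\|^2\mid\mathcal D)\le\Big\{\sum_jE(\|d^{(j)}\|^4\mid\mathcal D)\Big\}^{1/2}=O_p(\rho\sqrt k).\qquad\square$$

*Proof of Theorems 2 and 3* The proof has four parts.

*Upper bounds.* We use Theorem 2 of Aiyer et al. (2026), whose scale parameter is twice our margin. It gives the following. For every $\gamma>\gamma^*$ there is a constant $c_\gamma$ such that, for all $n\ge2$ and all $x_1,\dots,x_n$, the set $\{(\log\pi(x_i))_{i\le n}:\pi\in\Pi\}$ is covered by $\exp(c_\gamma\log^2n)$ supremum-norm balls of radius $\gamma$.

Take $N=1+\lceil\exp(h^{-1/2}\log n)\rceil$. Choose $\log p^{(2)},\dots,\log p^{(N)}$ to minimize the covering radius of this set to within $1/n$. Truncating the centers to $[\log a,0]^n$ does not increase the radius. By (A2), $h\log N\to0$ and $\log N/\log^2n\to\infty$. Hence $\limsup\gamma_n\le\gamma^*$, and Theorem 1 gives both upper bounds.

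*A common construction.* Suppose that $\gamma^*>0$. Take standard normal errors, and take the design from Lemma 4 with $\beta=n^{-2}$. Draw independent signs with

$$P(\nu_i=1)=\frac{\pi_-}{\pi_-+\pi_+},$$

and let the selection probability function be $\pi^\nu$. Replacing each $\pi^\nu(x_i)$ by $\pi_{\nu_i}$ changes the joint law of the parameters and the data by at most $1/n$ in total variation. It also changes the entries of $\Omega$ by $O(n^{-2})$ when $\mu$ is bounded. We may therefore compute with $\pi_i=\pi_{\nu_i}$.

Put $\tau=\tanh\gamma^*$ and $\bar\pi=2\pi_-\pi_+/(\pi_-+\pi_+)$. Direct calculation gives

$$\begin{gathered}E\nu_i=-\tau,\qquad P(\delta_i=1)=\bar\pi,\qquad E(1/\pi_i)=\frac{1+\tau^2}{\bar\pi},\\E(\nu_i\mid\delta_i=1)=0,\qquad E(\nu_i\mid\delta_i=0)=-\frac{\tau}{1-\bar\pi}.\end{gathered}\tag{8}$$

Divide the design into $k$ blocks of size $\ell$, and let $P_u$ be the projection on the block indicators. Then $h=1/\ell$.

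Below we put a prior on $\mu$. We show that, with probability tending to one, the draw satisfies the required conditions and $\|\check\mu-\mu\|^2/\xi$ exceeds the asserted bound minus $o(1)$. By averaging, there is then a nonrandom sequence of parameters satisfying the conditions along which the same holds with probability tending to one. Lemma 1 allows $\xi$ to be replaced by $L^*$ along this sequence.

*The bound $\cosh^2\gamma^*$.* Let $n=\ell^2$, $k=\ell$ and $\zeta=\ell^{-1/4}$, and let the block model be the only candidate. For $i$ in block $j$, put

$$\mu_i=\zeta S_j\nu_i,$$

where the $S_j$ are further independent uniform signs.

By (8), given $\delta$, the products $S_j\nu_i$ at the observed units are independent uniform signs. They are independent of the $S_j$ and of the remaining $\nu_i$. Hence $\bar\mu_i=0$ if $\delta_i=0$, and $\bar\mu_i=\zeta\tanh(\zeta Y_i)$ if $\delta_i=1$. It follows that $E\|\bar\mu\|^2=O(n\zeta^4)$. Lemma 5 with $\rho=\ell\zeta^2$ gives

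$$\|\check\mu-\mu\|^2\ge n\zeta^2\{1+o_p(1)\}.$$

On the other hand, by (2) and the law of large numbers,

$$\xi=\|r\|^2+O(k)=n\zeta^2\{1-\tau^2+o_p(1)\}.$$

Here $n\zeta^2=n^{3/4}$ and $h=n^{-1/2}$, so (A1)–(A4) all hold. Since $(1-\tau^2)^{-1}=\cosh^2\gamma^*$, both prices are at least $\cosh^2\gamma^*$.

If $\gamma^*=0$, use any distinct design points, one fixed $\pi\in\Pi$ and uniform signs $\nu_i$. The same computation applies with $\tau=0$. This proves Theorem 2 and the first display of Theorem 3.

*The first-order bound.* We may assume that $\gamma^*>0$. Let $n=\ell^4$ and $k=\ell^3$. The two candidates are the block model and the model with an intercept only, whose projection we denote by $P_0$. Put $\kappa=1/\sqrt3$. For $i$ in block $j$, let

$$\mu_i=\zeta_j(1-\kappa\nu_i),$$

where the $\zeta_j$ are independent $N\{0,2/(\ell\bar\pi)\}$ variables, independent of $\nu$. Then $\max_i|\mu_i|=o_p(1)$ and

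$$E\|\mu\|^2=\frac{2k}{\bar\pi}(1+2\kappa\tau+\kappa^2).\tag{9}$$

Consider one block, with parameter $\zeta$ and $\ell_1$ observed units, and put $\hat\zeta=E(\zeta\mid\mathcal D)$. Given $\delta$ and $\zeta$, the observed responses are independent with density

$$\varphi(y-\zeta)\,e^{-\kappa^2\zeta^2/2}\cosh\{\kappa\zeta(y-\zeta)\},$$

where $\varphi$ is the standard normal density. The Fisher information $\mathcal I(\zeta)$ of this family is continuous and equals one at $\zeta=0$. It is at most $1+\kappa^2$, the information when $\nu_i$ is also observed. Hence $E\mathcal I(\zeta)\to1$. The van Trees inequality (Gill and Levit 1995) gives

$$E\{(\hat\zeta-\zeta)^2\mid\delta\}\ge\{\ell_1E\mathcal I(\zeta)+\ell\bar\pi/2\}^{-1}.$$

Since $\ell_1/\ell\to\bar\pi$ in probability,

$$\ell\bar\pi\,E(\hat\zeta^2\mid\delta)\le2-\tfrac23+o_p(1)=\tfrac43+o_p(1),\tag{10}$$

and the left side never exceeds $2$.

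For a missing unit, (8) gives $\bar\mu_i=\hat\zeta\{1+\kappa\tau/(1-\bar\pi)\}$. For an observed unit,

$$\bar\mu_i=\hat\zeta+E\big[\kappa\zeta\tanh\{\kappa\zeta(Y_i-\zeta)\}\mid\mathcal D\big].$$

The last term has second moment $O(\ell^{-2})$, so its contribution to the block is negligible. By (10) and bounded convergence,

$$E\|\bar\mu\|^2\le\frac{4k}{3\bar\pi}\Big\{1+2\kappa\tau+\frac{\kappa^2\tau^2}{1-\bar\pi}+o(1)\Big\}.$$

We have $1-\bar\pi\ge a$ by assumption. Thus (9) and Lemma 5 with $\rho=1$ yield

$$\|\check\mu-\mu\|^2\ge\frac{4k}{3\bar\pi}\Big\{1+\kappa\tau-\frac{\tau^2}{3a}+o_p(1)\Big\}.\tag{11}$$

For the oracle, (8) and the law of large numbers give, up to $o_p(k)$,

$$\|r\|^2=\frac{2k}{3\bar\pi}(1-\tau^2),\qquad \|\theta\|^2=\frac{2k}{\bar\pi}(1+\kappa\tau)^2,\qquad \operatorname{tr}(P_u\Omega)=\frac k{\bar\pi}(1+\tau^2).$$

Evaluating (2) at $P(\omega)=\frac23P_u+\frac13P_0$, we find

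$$\xi\le\|r\|^2+\tfrac19\|\theta\|^2+\tfrac49\operatorname{tr}(P_u\Omega)+O_p(1)=\frac{4k}{3\bar\pi}\Big\{1+\frac{\kappa\tau}3-\frac{\tau^2}9+o_p(1)\Big\}.\tag{12}$$

Also $\xi\ge\|r\|^2$, which is of order $n^{3/4}$, while $h=n^{-1/4}$ and $M=2$. So (A1), (A2) and (A4) hold.

If $1+\kappa\tau-\tau^2/(3a)\le0$, the asserted bound is nonpositive and there is nothing to prove. Otherwise, (11) and (12) give

$$\mathsf C_1(\Pi)\ge\frac{1+\kappa\tau-\tau^2/(3a)}{1+\kappa\tau/3}\ge1+\frac{2\kappa\tau}3-\frac{2\tau^2}{27}-\frac{\tau^2}{3a}\ge1+\frac{2\tau}{3\sqrt3}-\frac{\tau^2}{2a}.\qquad\square$$
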